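\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{From trees to loops: robust low-rank retractions\\ and an obstruction to dynamical approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
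Retractions onto low-rank formats are used for rounding, interpolation and time integration, and one wants their constants to be independent of small singular values. We determine when such a retraction exists for a tensor network. Consider a connected graph with the same bond dimension $r\ge2$ on all edges and with sufficiently large mode sizes. We prove that the closure of the format, real or complex, is a Lipschitz retract of the ambient space if and only if the graph is a tree. For trees, the retraction is explicit and of second order, and it yields Hermite interpolation with a fourth-order error bound free of singular values. If the graph has a cycle, no continuous rounding is quasi-optimal. Over the reals, there is even a line segment of tensors of norm of order one, within distance $\delta$ of the format, from which every continuous curve in the closure deviates by at least $c\,\delta^{2/(r+1)}$. This lower bound applies to every dynamical low-rank approximation with continuous trajectories at that bond dimension. We obtain the exponent $2/3$ for the CP format of rank at least four. For real tensor rings of order at least four and even $r$, an obstruction with exponent $8/9$ survives an increase of the bond dimension by $r/300$.
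\end{abstract}

\section{Introduction}\label{s:intro}

This work is about following a moving tensor inside a low-rank format of fixed size. Dynamical low-rank approximation (DLRA)~\cite{KL} does so by solving a differential equation on a fixed-rank manifold, whose curvature is unbounded near points of lower rank. Much of the theory therefore aims at \emph{robust} estimates, with constants that do not depend on small singular values. Robust integrators are known for matrices~\cite{LO,KLW} and for tree tensor networks~\cite{KV,CLW,KS}. For networks with loops, such as tensor rings and projected entangled pair states (PEPS), one can evolve the cores by a regularized variational principle~\cite{FLLN}, but there is no comparable theory.

S\'eguin, Ceruti and Kressner~\cite{SCK} describe DLRA integrators in terms of retractions, and use retractions to build curves with prescribed endpoints. They observe that the resulting Hermite interpolant~\cite{SK} is fragile when singular values are small. They also point out that it relies on an inverse retraction, which was not available for tensors. Their viewpoint suggests a question that comes before the design of any algorithm. In which formats can two nearby points be joined by a short curve, and in which formats does a retraction with uniform constants exist at all?

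We show that the answer is determined by the graph, provided that the bond dimension $r\ge2$ is uniform and that the mode at a vertex of degree $z$ has size at least $r^z$. On a tree, a damped form of the hierarchical SVD truncation is a globally Lipschitz retraction. It gives robust Hermite interpolation without any inverse retraction. As soon as the graph has a cycle, the closure of the real format contains sheets that approach each other at distance $O(\delta)$, but cannot be connected within distance $c\,\delta^{2/(r+1)}$. A straight line can pass from one sheet to the other, and a continuous curve in the format cannot follow it. Thus good approximability at every time does not imply that a comparably good trajectory exists. The same happens for long rings with modes of size two and for the CP format of rank at least four. For rings of order at least four and even $r$, any cure requires an increase of the bond dimension proportional to $r$. Over the complex numbers we rule out continuous quasi-optimal rounding, but we leave the question for curves open.

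Loops are known to cause difficulties. The formats are in general not closed~\cite{dSL,LQY,BLF}, and rounding is problematic in practice~\cite{Bat,EV}. Non-closedness can be remedied by working in the closure~\cite{CGSW}. The obstruction found here holds in the closure and does not concern computational cost. In the language of metric geometry, it says that the real closures are not Lipschitz normally embedded, in contrast to matrices of bounded rank~\cite{KPR}.

Several ingredients are borrowed. Our retraction combines Grasedyck's truncation~\cite{Gra} with Breiman's garrote shrinkage~\cite{Bre}. Shrinkage at a level determined by the target rank is studied in~\cite{LB}, and non-expansive thresholding of hierarchical tensors at a fixed level in~\cite{BS}. We claim no novelty for the matrix case. The lower bounds use commutation relations that go back to Strassen~\cite{Str}. The examples are related to reweighted matrix multiplication tensors~\cite{BCZ} and to commuting extensions~\cite{DST}.

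\paragraph{Outline} Section~\ref{s:prelim} fixes the notation and states the characterization. Section~\ref{s:trees} constructs the retraction for trees. Section~\ref{s:loops} proves the obstruction for networks with a cycle and for the CP format, and Section~\ref{s:slack} treats enlarged bond dimensions. Section~\ref{s:conclusion} lists open questions.

\section{Preliminaries}\label{s:prelim}

\subsection{Tensor formats}

Let $\F$ be $\R$ or $\C$, and let $\E=\F^{n_1}\otimes\dots\otimes\F^{n_d}$. We regard $\E$ as a real Euclidean space with the Frobenius norm $\norm{\cdot}$.

\paragraph{Tensor networks.} Let $G$ be a connected simple graph on the vertices $1,\dots,d$, with a bond dimension $r_e\ge1$ on each edge $e$. A core at the vertex $v$ is an array with one mode index of size $n_v$ and one bond index of size $r_e$ for each edge $e$ at $v$. Multiplying the cores and summing over all bond indices gives a tensor in $\E$. We denote the set of these tensors by $\Net$ and its Euclidean closure by $\M$. We write $\Net(G,r)$ and $\M(G,r)$ when all bond dimensions equal $r$. Paths give tensor trains, cycles give tensor rings and grids give PEPS. The Tucker and hierarchical Tucker formats are trees with $n_v=1$ at the inner vertices.

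\paragraph{Trees.} An edge $e$ of a tree splits the vertices into two parts and defines a matrix unfolding $X^{(e)}$ of $X\in\E$. In this case
\[
\Net=\M=\{X\in\E:\ \rank X^{(e)}\le r_e\text{ for all }e\},
\]
see, e.g.,~\cite[Proposition 2]{BLF}. The subset $\M^\circ$ on which all ranks equal $r_e$ is open in $\M$. If it is not empty, it is a smooth embedded manifold~\cite{UV}. We let $\Pi(Y)$ denote the orthogonal projection onto its tangent space at $Y$.

\subsection{Retractions and dynamical approximation}

A \emph{rounding} is a map $\rho:\E\to\M$. It is \emph{quasi-optimal} if there is a constant $C$ with $\norm{\rho(X)-X}\le C\dist(X,\M)$ for all $X$. A \emph{Lipschitz retraction} is a globally Lipschitz rounding that fixes every point of $\M$. This is a global version of the extended retractions of~\cite{AO}. On a tree, we say that $\rho$ has \emph{second order} if $\rho(Y+tZ)$ agrees up to $O(t^3)$ with the geodesic through $Y\in\M^\circ$ with velocity $Z$, for all $Y$ and all tangent vectors $Z$.

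DLRA replaces the solution of $A'=F(A)$ by a solution of $Y'=\Pi(Y)F(Y)$. Regularized variants solve a differential equation for the cores. In either case the result is a continuous curve in $\M$. Such a method can only be quasi-optimal if the following problem has a solution.

\begin{problem}\label{p:track}
Find a constant $C$ such that, for every continuous $A:[-1,1]\to\E$, some continuous $Y:[-1,1]\to\M$ satisfies
\[
\max_t\norm{Y(t)-A(t)}\le C\max_t\dist(A(t),\M).
\]
\end{problem}

The constant may depend arbitrarily on the format, and $Y$ may be chosen with full knowledge of $A$. Our main result is the following characterization.

\begin{theorem}\label{t:main}
Let $G$ be a connected simple graph, let $r\ge2$ and $n_v\ge r^{\deg v}$ for all $v$, and let $\M=\M(G,r)$. For $\F=\R$ the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $G$ is a tree.
\item There is a Lipschitz retraction onto $\M$.
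\item There is a continuous quasi-optimal rounding onto $\M$.
\item There is a constant $C$ such that any $X,Y\in\M$ are joined by a curve in $\M$ of length at most $C\norm{X-Y}$.
\item Problem~\ref{p:track} has a solution.
\end{enumerate}
For $\F=\C$, statements (a), (b) and (c) are equivalent.
\end{theorem}

The proof is completed in Section~\ref{ss:consequences}.

\section{A robust retraction for tree tensor networks}\label{s:trees}

In this section $G$ is a tree, and the bond dimensions and mode sizes are arbitrary.

\subsection{Matrix analog}

The truncated SVD jumps where $\sigma_r=\sigma_{r+1}$. To remove the jump, we damp the retained singular values. For a matrix $X=\sum_i\sigma_iu_iv_i^*$ with nonzero singular values $\sigma_1\ge\sigma_2\ge\dots$, set
\[
\tau(X)^2=\sum_{i>r}\sigma_i^2,\qquad w_i=\max\{0,\,1-\tau(X)^2/\sigma_i^2\},
\]
\[
W(X)=\sum_iw_iu_iu_i^*,\qquad W'(X)=\sum_iw_iv_iv_i^*.
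\]
Both matrices are positive semidefinite contractions. They have rank at most $r$, because $\sigma_{r+1}\le\tau(X)$. Moreover $W(X)X=XW'(X)$, and this product equals $X$ if $\rank X\le r$.

\begin{lemma}\label{l:matrix}
For all matrices $X,Y$ of the same size,
\[
\langle X,(I-W(X))X\rangle\le(r+1)\tau(X)^2,\qquad
\norm{(W(X)-W(Y))X}\le(3+2\sqrt r)\norm{X-Y}.
\]
\end{lemma}

\begin{proof}
The inner product equals $\sum_i\min\{\sigma_i^2,\tau(X)^2\}$, which gives the first bound.

Let $g_\tau(\sigma)=\max\{0,\sigma-\tau^2/\sigma\}$, with $g_\tau(0)=0$. This function is $2$-Lipschitz in $\sigma$ and in $\tau$. Letting it act on singular values, we have $W(X)X=g_{\tau(X)}(X)$. A real Lipschitz function that vanishes at zero keeps its Lipschitz constant, in the Frobenius norm, when it acts on singular values~\cite{ACP}. Suppose that $\tau(X)\ge\tau(Y)$. Then $g_{\tau(X)}$ and $g_{\tau(Y)}$ both annihilate all but the first $r$ singular values of $Y$, and hence
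\[
\norm{W(X)X-W(Y)Y}\le2\norm{X-Y}+2\sqrt r\,|\tau(X)-\tau(Y)|\le(2+2\sqrt r)\norm{X-Y}.
\]
Here we used that $\tau$ is the distance to a set. By symmetry, the bound also holds for $\tau(X)<\tau(Y)$. It remains to write
\[
(W(X)-W(Y))X=W(X)X-W(Y)Y-W(Y)(X-Y).\qedhere
\]
\end{proof}

\subsection{The damped hierarchical retraction}

Choose a root of $G$ and number the edges $1,\dots,m$. Let $S_k$ be the set of vertices that edge $k$ separates from the root. Any two of these sets are nested or disjoint, and we choose the numbering so that $S_j\subsetneq S_k$ implies $j<k$. Let the rows of $X^{(k)}$ correspond to $S_k$. We let $W_k(X)$ be the matrix $W(X^{(k)})$ for the rank $r_k$, acting on the modes in $S_k$. Similarly, $W_k'(X)$ acts on the complementary modes $S_k^c$, by multiplication of the unfolding from the right. Define
\begin{equation}\label{e:rho}
\rho(X)=W_1(X)W_2(X)\cdots W_m(X)\,X.
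\end{equation}
If the first $r_k$ weights at each edge are replaced by one, this is the root-to-leaves truncation of~\cite{Gra}. In particular, \eqref{e:rho} requires the same singular value decompositions.

\begin{theorem}\label{t:tree}
The map $\rho$ takes values in $\M$ and fixes every point of $\M$. For all $X,Y\in\E$,
\[
\norm{\rho(X)-X}\le\beta\dist(X,\M),\qquad\norm{\rho(X)-\rho(Y)}\le L\norm{X-Y},
\]
where $\beta^2=\sum_k(r_k+1)$ and $L=1+\sum_k(3+2\sqrt{r_k})$. In a neighborhood of $\M^\circ$ the map is real analytic. It satisfies $\mathrm D\rho(Y)=\Pi(Y)$ on $\M^\circ$ and has second order.
\end{theorem}

\begin{proof}
Write $W_k=W_k(X)$. After $W_k$ has been applied, the $k$th unfolding has rank at most $r_k$. Each $W_j$ with $j<k$ acts on one side of edge $k$ and cannot increase this rank. Hence $\rho(X)\in\M$. If $X\in\M$, then $W_kX=X$ for all $k$.

\emph{Quasi-optimality.} For $0\le w\le1$, convexity gives $|x-wz|^2\le w|x-z|^2+(1-w)|x|^2$. In an eigenbasis of $W_k$ this yields
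\[
\norm{X-W_kZ}^2\le\norm{X-Z}^2+\langle X,(I-W_k)X\rangle\qquad\text{for all }Z\in\E.
\]
Apply this for $k=m,\dots,1$, and use Lemma~\ref{l:matrix} together with $\tau(X^{(k)})\le\dist(X,\M)$.

\emph{Lipschitz bound.} We claim that
\begin{equation}\label{e:move}
W_{k+1}\cdots W_mX=B_kX
\end{equation}
for a contraction $B_k$ that acts only on the modes in $S_k^c$. We argue by downward induction. If no $S_j$ with $j>k$ contains $S_k$, all factors already act on $S_k^c$. Otherwise take the smallest such $j$. The operators $W_j$ and $B_j$ act on disjoint modes, so
\[
W_j\cdots W_mX=W_jB_jX=B_jW_jX=B_jW_j'(X)X.
\]
Now $B_jW_j'(X)$ acts on $S_j^c\subset S_k^c$, and $W_{k+1},\dots,W_{j-1}$ act on $S_k^c$ as well. This proves~\eqref{e:move}. Telescoping gives
\begin{align*}
\rho(X)-\rho(Y)={}&W_1(Y)\cdots W_m(Y)(X-Y)\\
&+\sum_kW_1(Y)\cdots W_{k-1}(Y)\big(W_k(X)-W_k(Y)\big)B_kX.
\end{align*}
Since $B_k$ commutes with $W_k(X)-W_k(Y)$, Lemma~\ref{l:matrix} bounds the $k$th term of the sum by $(3+2\sqrt{r_k})\norm{X-Y}$.

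\emph{Behavior near $\M^\circ$.} Near $Y\in\M^\circ$, each unfolding satisfies $\sigma_{r_k}>\tau\ge\sigma_{r_k+1}$. Thus $\tau^2$ and $W_k$ are analytic, and $W_k$ differs by $O(\tau^2)$ from the projector onto the $r_k$ leading left singular vectors. Let $P_k=W_k(Y)$ and $Q_k=W_k'(Y)$, which are orthogonal projectors. The first-order perturbation formula for a spectral projector gives $\mathrm DW_k(Y)[Z]\,Y=(I-P_k)Q_kZ$. Therefore
\[
\mathrm D\rho(Y)=P_1\cdots P_m+\sum_kP_1\cdots P_{k-1}(I-P_k)Q_k.
\]
Any two of $P_1,\dots,P_k,Q_k$ belong to disjoint or to nested sets of modes. In the second case their ranges are nested. So they commute, and $\mathrm D\rho(Y)$ is self-adjoint. It is also a projector onto the tangent space, since $\rho$ maps a neighborhood of $Y$ into $\M^\circ$ and fixes $\M^\circ$. Hence $\mathrm D\rho(Y)=\Pi(Y)$.

Finally, a geodesic has the form $\gamma(t)=Y+tZ+t^2N+O(t^3)$ with $N$ normal at $Y$. Expanding $\rho$ around $\gamma(t)$ gives
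\[
\rho(Y+tZ)=\gamma(t)-t^2\Pi(\gamma(t))N+O(t^3)=\gamma(t)+O(t^3).\qedhere
\]
\end{proof}

\subsection{Robust Hermite interpolation}

With a global retraction, one can interpolate in the ambient space and retract afterwards.

\begin{corollary}
Let $Y:[0,h]\to\E$ be a $C^4$ curve with values in $\M$ and with endpoints in $\M^\circ$. Let $H$ be its cubic Hermite interpolant in $\E$. Then $\rho\circ H$ is a curve in $\M$ with the same values and velocities as $Y$ at $0$ and $h$. It has Lipschitz constant at most $L\max\norm{H'}$, and
\[
\max_t\norm{\rho(H(t))-Y(t)}\le(1+\beta)\frac{h^4}{384}\max_t\norm{Y^{(4)}(t)}.
\]
\end{corollary}

\begin{proof}
The velocities at the endpoints are tangent vectors, so they are preserved by $\mathrm D\rho=\Pi$. Quasi-optimality gives $\norm{\rho(H)-Y}\le(1+\beta)\norm{H-Y}$. The classical error bound for $H$ completes the proof.
\end{proof}

No singular value enters these bounds, and there is no restriction on $h$. The interpolant is analytic near the endpoints. In between, it may have corners or points of lower rank.

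\section{The obstruction for networks with loops}\label{s:loops}

\subsection{Scalar analog}

The mechanism can be seen on the real hypersurface $xy=z_1\cdots z_m$ with $m\ge3$. The line $x\mapsto(x,0,\eta,\dots,\eta)$ stays within distance $\sqrt2\,\eta^{m/2}$ of it. On a continuous curve in the hypersurface, however, $x$ can change sign only where some $z_i$ vanishes. Such a point is at distance at least $\eta$ from the line.

To transfer this to a tensor format, we need a function on the whole format, near the line, that plays the role of the coordinate $x$. Let $\B=\{x\in\F:|x|\le1\}$.

\begin{lemma}\label{l:zero}
Let $A:\B\to\E$ and $\vartheta>0$, and let $\U$ be the union of the open balls of radius $\vartheta$ around the points $A(x)$. Suppose that a continuous function $f:\U\to\F$ has no zero in $\M$ and satisfies $|f(Y)-x|\le1/2$ whenever $\norm{Y-A(x)}<\vartheta$. Then every continuous $Y:\B\to\M$ satisfies $\norm{Y(x)-A(x)}\ge\vartheta$ for some $x$.
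\end{lemma}

\begin{proof}
Otherwise $x\mapsto x-f(Y(x))$ maps $\B$ continuously into itself. At a Brouwer fixed point, $f(Y(x))=0$.
\end{proof}

\subsection{Networks with a cycle}

\begin{theorem}\label{t:loop}
Let $G$ be a connected simple graph with a cycle, and let $r\ge2$ and $n_v\ge r^{\deg v}$ for all $v$. There are $c,C>0$, depending only on $G$ and $r$, with the following property. For every $\kappa\in(0,1]$ there is an affine map $A:\B\to\E$ with
\[
1\le\norm{A(x)}\le C,\qquad\dist(A(x),\Net(G,r))\le C\kappa^{r+1}\qquad(x\in\B),
\]
such that every continuous $Y:\B\to\M(G,r)$ satisfies
\[
\max_{x\in\B}\norm{Y(x)-A(x)}\ge c\,\kappa^2.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the form of the slices.} Choose a cycle without chords, two adjacent vertices $v_1,v_2$ on it, and a third vertex $v_3$ on it. Put $p=r^{\deg v_1-2}$ and $q=r^{\deg v_2-2}$. We group the bond indices at $v_1$ as $(s,i,k)$. Here $s\le p$ collects the edges off the cycle, $k\le r$ belongs to the edge $v_1v_2$, and $i\le r$ belongs to the other edge of the cycle. At $v_2$ we group them in the same way, with $t\le q$ in place of $s$.

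A \emph{slice} of a tensor is obtained by fixing all mode indices except those of $v_1$ and $v_2$, and keeping the first $r^2p$ rows and $r^2q$ columns. All slices of a tensor in $\Net$ have the form
\begin{equation}\label{e:slice}
P\,(Z\otimes I_r)\,Q,\qquad Z\in\F^{rp\times rq}.
\end{equation}
The square matrices $P$ and $Q$ come from the cores at $v_1$ and $v_2$, and they are the same for all slices. The matrix $Z$ is the contraction of the remaining cores.

\emph{Step 2: the example.} Define the $r\times r$ matrices
\[
X_1=\diag(x,\kappa,\dots,\kappa),\qquad X_2=\diag(y,\kappa,\dots,\kappa),
\]
\[
X_i=\diag(1,\kappa^2,\dots,\kappa^2)\qquad(3\le i\le r).
\]
With the index $i+1$ taken modulo $r$, define the $r^2\times r^2$ matrices
\[
N_0=I,\qquad N_1=\diag(1,\dots,r)\otimes I_r,\qquad N_2=\sum_{i=1}^re_ie_{i+1}^\top\otimes X_i.
\]
Let $K=I\otimes\diag(\kappa,1,\dots,1)$, where the second factor is $r\times r$ and the size of the identity is determined by the context. Each vertex off the cycle has a mode large enough to record the indices of its edges to $v_1$ and $v_2$. In this way every pair $(s,t)$ selects mode indices off the cycle. Let $j\in\{0,1,2\}$ select a mode index at $v_3$, and take the first mode index at the cycle vertices other than $v_1,v_2,v_3$. We denote the resulting slice of a tensor $Y$ by $Y_{jst}$. Let $T(x,y)$ be the tensor with the slices
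\[
T_{jst}=e_se_t^\top\otimes KN_jK
\]
and with all other entries zero. Set $A(x)=T(x,0)$. The bounds on $\norm{A(x)}$ are clear.

Suppose that $xy=\kappa^{2r-2}$. Then $X_1\cdots X_r=\kappa^{2r-2}I_r$. Two weighted cyclic shifts with the same nonzero product of weights are diagonally similar. Hence there is an invertible diagonal matrix $\Lambda$ with $N_j=\Lambda(Z_j\otimes I_r)\Lambda^{-1}$, where $Z_0=I$, $Z_1=\diag(1,\dots,r)$ and $Z_2$ is the cyclic shift with the weights $\kappa,\kappa,\kappa^2,\dots,\kappa^2$.

Take $P=I_p\otimes K\Lambda$ and $Q=I_q\otimes\Lambda^{-1}K$ as the cores at $v_1$ and $v_2$. Place the three matrices $Z_j$ at $v_3$, and the identity at the other cycle vertices. Let the vertices off the cycle copy the indices of their edges to $v_1,v_2$ into their modes. On all remaining edges use only the first bond index. This represents $T(x,y)$, so that $T(x,y)\in\Net$.

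For each $x$ there are $x',y'$ with $x'y'=\kappa^{2r-2}$, $|x'-x|\le\kappa^{r-1}$ and $|y'|\le\kappa^{r-1}$. Each of the two variables enters $pq$ entries of $T$, with the factor $\kappa^2$. Therefore
\[
\dist(A(x),\Net)\le\sqrt{2pq}\,\kappa^{r+1}.
\]

\emph{Step 3: a calculus for perturbations.} We construct the function of Lemma~\ref{l:zero} for $\vartheta=c\kappa^2$. Implied constants depend only on $p,q,r$, and $c$ is small in terms of them. Let
\[
\Delta=\kappa K^{-1}=I\otimes\diag(1,\kappa,\dots,\kappa).
\]
For a matrix $M_0=O(1)$ with $M_0\Delta=\Delta M_0$, write $M\approx M_0$ if $M=M_0+\Delta B\Delta$ with $B=O(c)$. This relation is preserved by sums. It is also preserved by products, since
\[
(M_0+\Delta B\Delta)(M_0'+\Delta B'\Delta)=M_0M_0'+\Delta(M_0B'+BM_0'+B\Delta^2B')\Delta.
\]
If $M_0^{-1}=O(1)$, the Neumann series shows in the same way that $M^{-1}\approx M_0^{-1}$.

Let $\norm{Y-A(x)}<c\kappa^2$, and set $y=0$ from now on. Then
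\[
\hat Y_{jst}:=K^{-1}Y_{jst}K^{-1}\approx e_se_t^\top\otimes N_j.
\]
The matrices that we now derive from these slices depend continuously on $Y\in\U$. Their definitions do not involve $x$.

\emph{Step 4: extracting a cycle of matrices.} Let $M$ be the block matrix with $\hat Y_{0st}$ in block row $t$ and block column $s$. It is square, of size $r^2pq$, and
\[
M\approx\sum_{s,t}e_te_s^\top\otimes e_se_t^\top\otimes I,
\]
where the right-hand side is a permutation matrix. So $M$ is invertible, and the $(s,t)$ block of $M^{-1}$ satisfies $R_{st}\approx e_te_s^\top\otimes I$. Define
\begin{align*}
D&=\sum_{s=1}^p\big(\hat Y_{1s1}+(s-1)r\,\hat Y_{0s1}\big)R_{s1}\approx\diag(1,\dots,rp)\otimes I_r,\\
X&=\hat Y_{211}R_{11}\approx e_1e_1^\top\otimes N_2.
\end{align*}
For $1\le i\le rp$, let $J_i$ be the spectral projector of $D$ for the disc of radius $1/2$ around the integer $i$. It is real if $D$ is real. Integrating the resolvent over the boundary of the disc gives $J_i\approx e_ie_i^\top\otimes I_r$. In particular, $J_i$ has rank $r$. The matrix $\Phi=\sum_iJ_i(e_ie_i^\top\otimes I_r)\approx I$ satisfies $\Phi^{-1}J_i\Phi=e_ie_i^\top\otimes I_r$. For $1\le i\le r$, let $\tilde X_i$ be the $r\times r$ block of $\Phi^{-1}X\Phi$ in position $(i,i+1)$, again with $i+1$ taken modulo $r$. Then $\tilde X_i\approx X_i$.

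We claim that
\begin{equation}\label{e:scalar}
\tilde X_1\tilde X_2\cdots\tilde X_r\ \text{ is a multiple of }I_r\qquad\text{for all }Y\in\U\cap\M.
\end{equation}
Since $\U$ is open and the condition is closed, we may assume that $Y\in\Net$. The matrices $\hat Y_{jst}$ then have the form~\eqref{e:slice}, with $K^{-1}$ absorbed into $P$ and $Q$. Hence $M=(I_q\otimes P)(\mathcal Z\otimes I_r)(I_p\otimes Q)$ for some $\mathcal Z$. All three factors are square, so they are invertible. Each $R_{st}$ therefore has the form $Q^{-1}(Z\otimes I_r)P^{-1}$. It follows that $D$, $X$ and all $J_i$ lie in the algebra
\[
\mathcal A=P\,(\F^{rp\times rp}\otimes I_r)\,P^{-1}.
\]
As $J_1$ has rank $r$, it corresponds to a projector of rank one in $\F^{rp\times rp}$. Thus $J_1\mathcal AJ_1=\F J_1$. In particular, $J_1XJ_2X\cdots J_rXJ_1$ is a multiple of $J_1$. Conjugating with $\Phi$ gives~\eqref{e:scalar}.

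\emph{Step 5: the function $f$.} Set $f(Y)=\kappa^{1-r}\det\tilde X_1$. Divide all but the first row, and all but the first column, of $\tilde X_1$ by $\sqrt\kappa$. The result is $\diag(x,1,\dots,1)+O(c)$, and so $f(Y)=x+O(c)$.

For $i\ge3$ we have $X_i=\Delta^2$, so $\tilde X_i=\Delta(I+O(c))\Delta$ is invertible. Moreover $\tilde X_1\tilde X_2\approx X_1X_2$, so the last diagonal entry of $\tilde X_1\tilde X_2$ is $\kappa^2(1+O(c))\ne0$. Hence the product in~\eqref{e:scalar} is not zero. For $Y\in\U\cap\M$ it is therefore invertible, and $f(Y)\ne0$. Lemma~\ref{l:zero} completes the proof.
\end{proof}

The image of $A$ has diameter $2\sqrt{pq}\,\kappa^2$. Up to a constant factor, no continuous approximation of $A$ does better than one that stands still.

\subsection{Consequences}\label{ss:consequences}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Theorem~\ref{t:tree}, (a) implies (b). A retraction with Lipschitz constant $L$ is quasi-optimal with constant $1+L$, and it maps the segment from $X$ to $Y$ to a curve of length at most $L\norm{X-Y}$. So (b) implies (c) and (d).

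Assume (d), and let $\delta=\max_t\dist(A(t),\M)$. If $\delta=0$, take $Y=A$. Otherwise split $[-1,1]$ into intervals on which $A$ varies by at most $\delta$. Best approximations at consecutive nodes are at most $3\delta$ apart. Joining them by (d) gives an error of at most $(3C+2)\delta$. So (d) implies (e).

If $G$ has a cycle, let $\kappa\to0$ in Theorem~\ref{t:loop}. Since $r+1>2$, the choice $Y=\rho\circ A$ contradicts (c) over either field. For $\F=\R$ we have $\B=[-1,1]$, and (e) fails as well.
\end{proof}

The real example solves the differential equation $A'=F$ with a constant right-hand side. Its lower bound also applies to time-stepping methods whose increments tend to zero uniformly with the step size.

\begin{corollary}
In Theorem~\ref{t:loop}, let $\F=\R$ and fix $\kappa$. There is $\gamma>0$ such that, for every grid $-1=t_0<\dots<t_N=1$ and all $Y_0,\dots,Y_N\in\M(G,r)$ with $\norm{Y_{k+1}-Y_k}<\gamma$ for all $k$,
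\[
\max_k\norm{Y_k-A(t_k)}>c\kappa^2/2.
\]
\end{corollary}

\begin{proof}
The points of $\M$ within distance $c\kappa^2/2$ of the segment form a compact set. The sign of $f$ splits it into two compact parts, so for some $\gamma>0$ no step shorter than $\gamma$ leads from one part to the other. If the error were at most $c\kappa^2/2$, all $Y_k$ would lie in this set, with $f(Y_0)<0<f(Y_N)$.
\end{proof}

For rings, large modes can be traded for length.

\begin{corollary}
Let $r\ge2$ and $\ell=\lceil\log_2r\rceil$. The conclusion of Theorem~\ref{t:loop} holds for a cycle with $d\ge4\ell+2$ vertices and all mode sizes equal to two.
\end{corollary}

\begin{proof}
Here $p=q=1$, and the core at $v_1$ is a diagonal matrix with entries $w(i,k)$. Replace $v_1$ by $2\ell$ consecutive vertices. Half of them pass on the bond index $i$ and record its binary digits in their modes. The other half do the same for $k$. The matrix $(w(i,k))$ joins the two halves and is absorbed into a neighboring core. Treat $v_2$ in the same way.

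Replace $v_3$ by two vertices carrying the pairs $(I,Z_1)$ and $(I,Z_2)$. This adds the slice $KN_1N_2K$ to $T(x,y)$, in which $x$ and $y$ again have coefficients $O(\kappa^2)$. So Step~2 remains valid. With rows and columns indexed by the digit strings of the two groups, the slices of every tensor in the ring format still have the form~\eqref{e:slice}. Steps 3 to 5 are unchanged.
\end{proof}

\subsection{The CP format}

\begin{theorem}\label{t:cp}
Let $d\ge3$, $r\ge4$, $n_1,n_2\ge r$ and $n_3\ge4$. Let $\Net$ be the set of sums of $r$ elementary tensors, and let $\M$ be its closure. There are $c,C>0$, depending only on $r$, such that for every $\kappa\in(0,1]$ some affine $A:\B\to\E$ satisfies $1\le\norm{A(x)}\le C$ and $\dist(A(x),\Net)\le C\kappa^3$ on $\B$, while $\max_x\norm{Y(x)-A(x)}\ge c\kappa^2$ for every continuous $Y:\B\to\M$.
\end{theorem}

\begin{proof}
We use four $r\times r$ slices $Y_0,\dots,Y_3$ along the third mode, taking the first index in all further modes. Consider the permutation matrices of the three double transpositions of four points, padded with zeros to size $r\times r$. They have the form
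\[
\begin{pmatrix}0&e_j^\top\\ e_j&L_j\end{pmatrix},\qquad j=1,2,3.
\]
They are symmetric and commute. Hence they are simultaneously diagonalizable over $\R$, and $[L_1,L_j]=e_je_1^\top-e_1e_j^\top$. With $K$ and $\Delta$ of size $r\times r$ as above, let $T(x,y)$ have the slices $KN_jK$ and no other nonzero entries, where
\[
N_0=I,\qquad N_j=\begin{pmatrix}0&\kappa y\,e_j^\top\\ \kappa x\,e_j&\kappa^2L_j\end{pmatrix}.
\]
If $xy=\kappa^2$, one diagonal similarity takes $N_1,N_2,N_3$ to $\kappa^2$ times the matrices above. Then $T(x,y)\in\Net$. As before, $A(x)=T(x,0)$ is within $O(\kappa^3)$ of $\Net$.

Let $\norm{Y-A(x)}<c\kappa^2$. Then $\hat Y_j=K^{-1}Y_jK^{-1}=N_j+\Delta\,O(c)\,\Delta$, and $\hat Y_0^{-1}\approx I$. The last $r-1$ rows of $\hat Y_j$ equal $\kappa\big([xe_j,\ L_j]+O(c)\big)\Delta$. This form is preserved by right multiplication with $\hat Y_0^{-1}$. Thus
\[
\hat Y_j\hat Y_0^{-1}=\begin{pmatrix}*&b_j^\top\\ a_j&H_j\end{pmatrix},\qquad a_j=\kappa(xe_j+O(c)),\qquad H_j=\kappa^2(L_j+O(c)).
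\]
Set $f(Y)=e_1^\top a_1/\kappa=x+O(c)$.

For $Y\in\Net$ we have $\hat Y_j=PD_jQ$ with square $P,Q$ and diagonal $D_j$. So the matrices $\hat Y_j\hat Y_0^{-1}$ commute, and by continuity the same holds for $Y\in\M$. This gives
\[
a_jb_1^\top-a_1b_j^\top=[H_1,H_j]=\kappa^4\big(e_je_1^\top-e_1e_j^\top+O(c)\big),\qquad j=2,3.
\]
The right-hand side has rank at least two. Hence $a_1$ and $a_j$ are independent and span its range. This plane is also spanned by the images of $e_1$ and $e_j$, so it is within angle $O(c)$ of the span of $e_1,e_j$. Using both values of $j$, we see that $a_1$ is nonzero and within angle $O(c)$ of the line $\F e_1$. Thus $f(Y)\ne0$, and Lemma~\ref{l:zero} applies.
\end{proof}

\section{Enlarging the bond dimension}\label{s:slack}

A sum of two tensors in $\Net(G,r)$ lies in $\Net(G,2r)$, as one sees by taking block diagonal cores. Piecewise linear interpolation therefore follows any continuous curve $A$ inside $\Net(G,2r)$, with an error arbitrarily close to $\max_t\dist(A(t),\Net(G,r))$. One may hope that a few additional bond indices already suffice. For rings we show that they do not.

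\begin{theorem}\label{t:slack}
Let $\F=\R$, let $G$ be a cycle with $d\ge4$ vertices, let $r\ge2$ be even, and let $n_v\ge r^2$ for all $v$. There are $c,C>0$, depending only on $r$, with the following property. For every sufficiently small $\eta>0$ there is an affine $A:[-1,1]\to\E$ with
\[
1\le\norm{A(x)}\le C,\qquad\dist(A(x),\Net(G,r))\le C\eta^{3/2}\qquad(|x|\le1),
\]
such that every continuous $Y:[-1,1]\to\M(G,r')$ with $r\le r'\le r+r/300$ satisfies $\max_x\norm{Y(x)-A(x)}\ge c\,\eta^{4/3}$.
\end{theorem}

With spare bond indices, identities such as~\eqref{e:scalar} can be expected to hold only up to terms of small rank. We therefore replace the sign of a determinant by the inertia of a quadratic form. Put $r=2k$ and $N=k^2$. In this section, implied constants depend only on $r$, and $\mathrm{Rk}(s)$ denotes any matrix of rank at most $s$.

\begin{lemma}\label{l:commute}
Let $X\in\R^{N\times N}$, and let $U,V\subset\R^N$ have codimension at most $s<N$. Suppose that $u^\top[X,I_k\otimes D]v=O(\mu)$ for all $u\in U$, $v\in V$ and $D\in\R^{k\times k}$ of unit norm. Then there are a $k\times k$ matrix $B=O(\norm X)$ and a subspace $U'$ of codimension at most $s$ such that
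\[
u^\top(X-B\otimes I_k)v=O(\mu)\qquad\text{for all unit vectors }u\in U',\ v\in V.
\]
In particular, $X=B\otimes I_k+O(\mu)+\mathrm{Rk}(2s)$.
\end{lemma}

\begin{proof}
Identify vectors with $k\times k$ matrices, so that $(B\otimes D)v=BvD^\top$. As $D$ is arbitrary, the hypothesis becomes the $k\times k$ matrix relation
\begin{equation}\label{e:functional}
u^\top X(v)=\big(X^\top(u)\big)^\top v+O(\mu).
\end{equation}
By Flanders' theorem~\cite{Fla}, a linear space of real $k\times k$ matrices of rank at most $j$ has dimension at most $jk$. So $U$ contains a matrix of rank at least $m=\lceil(N-s)/k\rceil$. By compactness of the Grassmannians, it contains a unit $u_0$ with $1/\sigma_m(u_0)=O(1)$. Let $P_0$ be the projector onto the $m$ leading left singular vectors of $u_0$. Then $P_0=Ru_0^\top$ with $R=O(1)$.

Take $u=u_0$ in~\eqref{e:functional} and multiply by $R$. This gives $P_0X(v)=Bv+O(\mu)$ with $B=R\,(X^\top(u_0))^\top$. The space $U'=\{u:P_0u=u\}$ has dimension $mk\ge N-s$ and has the required property.
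\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:slack}]
\emph{Step 1: the example.} Number the vertices along the cycle, and fix the first mode index at the vertices $5,\dots,d$. Let $Y[j,l]$ be the slice with the indices $j$ and $l$ in modes 2 and 4. Its rows and columns are the first $r^2$ indices of modes 1 and 3. For a tensor ring,
\begin{equation}\label{e:ring}
Y[j,l]=P\,(B_j\otimes D_l)\,Q,
\end{equation}
where $B_j$ and $D_l$ are square matrices whose size is the bond dimension. Conversely, every family of this form comes from a tensor ring.

Write $\R^r=\R^2\otimes\R^k$, and let $E_{ab}$, $a,b\in\{0,1\}$, be the $2\times2$ matrix units. In each of the modes 2 and 4 we use $k^2+2$ indices. Two of them are called $0$ and $*$, and they carry
\[
B_0=D_0=I_r,\qquad B_*=\eta E_{10}\otimes I_k,\qquad D_*=\eta E_{01}\otimes I_k.
\]
The others carry $E_{00}\otimes B$ and $E_{00}\otimes D$, respectively, where $B$ and $D$ run through the $k\times k$ matrix units. We label these indices by $B$ and $D$ and extend the notation for slices linearly.

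Regard $B_j\otimes D_l$ as a $4\times4$ block matrix with blocks of size $N\times N$, indexed by $00,01,10,11$. Multiply its block $(00,00)$ by $\eta$, its block $(10,00)$ by $\xi/\eta$ and its block $(00,01)$ by $\omega/\eta$. No other block in block row or block column $00$ is nonzero. The resulting slices define a tensor $T(\xi,\omega)$, which is affine in $(\xi,\omega)$ with coefficients $O(1)$. If $\xi\omega=\eta^3$, it has the form~\eqref{e:ring} with
\[
P=\diag(\omega/\eta,1,1,1)\otimes I_N,\qquad Q=\diag(\xi/\eta,1,1,1)\otimes I_N.
\]
Hence $T(\xi,0)$ is within $O(\eta^{3/2})$ of $\Net(G,r)$ for every $\xi$. Put
\[
\vartheta=c\,\eta^{4/3},\qquad\mu=\vartheta^2/\eta,\qquad A(x)=T(2\vartheta x,0).
\]
We take $c$ small, and then $\eta$ so small that $\eta^2\le\vartheta$. Note that $\vartheta\mu=c^3\eta^3$.

Suppose that a continuous curve in $\M(G,r')$ stays within distance $\vartheta$ of $A(x)$ for all $x$. Let $X$ be the block $(10,00)$ of $Y[*,0]$. Its symmetric part is negative definite at $x=-1$ and positive definite at $x=1$. Having more than $N/2$ positive eigenvalues and having more than $N/2$ negative eigenvalues are disjoint open conditions. So at some point $Y$ of the curve,
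\begin{equation}\label{e:inertia}
X+X^\top\text{ has at most $N/2$ positive and at most $N/2$ negative eigenvalues.}
\end{equation}
We fix this $Y=T(0,0)+O(\vartheta)$ and derive a contradiction.

\emph{Step 2: rank constraints.} Let $s=r'^2-r^2$, so that $s<r^2/144=N/36$. By~\eqref{e:ring}, the block matrix $(Y[j,l])$ has rank at most $r'^2$, whether $j$ or $l$ indexes the block rows. Both bounds persist in the closure. The slice $S=Y[0,0]$ equals $S_0+O(\vartheta)$ with $S_0=\diag(\eta,1,1,1)\otimes I_N$, so it is invertible. The two Schur complements have the blocks
\[
Y[j,l]-Y[j,0]S^{-1}Y[0,l]\qquad\text{and}\qquad Y[j,l]-Y[0,l]S^{-1}Y[j,0],
\]
and each has rank at most $s$. Set
\[
\Gamma[j,l]=Y[j,0]S^{-1}Y[0,l]-Y[0,l]S^{-1}Y[j,0].
\]
For fixed $j$, the blocks of the first kind form a block row, and those of the second kind form a block column. So there are subspaces $U,V$ of codimension at most $s$ with $u^\top\Gamma[j,l]v=0$ for all $u\in U$, $v\in V$ and all $l$. The same is true with the roles of $j$ and $l$ exchanged. Both statements pass to any fixed $N\times N$ block of $\Gamma$. In particular, each such block is $\mathrm{Rk}(2s)$.

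\emph{Step 3: four blocks of $\Gamma$.} Besides $X$, consider
\[
X'=Y[*,0]_{00,01},\qquad Z=Y[0,*]_{00,01},\qquad Z'=Y[0,*]_{10,00}.
\]
The blocks $Y[*,0]_{11,01}$ and $Y[0,*]_{10,11}$ equal $\eta I+O(\vartheta)$. All other blocks of these two slices are $O(\vartheta)$. The resolvent identity gives $S^{-1}=O(1/\eta)$ and $S^{-1}=S_0^{-1}+O(\vartheta/\eta^2)$. In block row $11$ and block column $11$, the last error improves to $O(\vartheta/\eta)$.

Let $D=O(1)$. Let $\hat D$ be block diagonal, with $I_k\otimes D$ in the positions $00$ and $10$ and zero elsewhere. Then $Y[0,D]$ equals both $S\hat D$ and $\hat DS$ up to $O(\vartheta)$, so that
\[
S^{-1}Y[0,D]=\hat D+S^{-1}O(\vartheta),\qquad Y[0,D]S^{-1}=\hat D+O(\vartheta)S^{-1}.
\]
The same holds for $Y[B,0]$, with $B\otimes I_k$ in the positions $00$ and $01$. Inserting these relations, and using $\vartheta\eta\le\mu$ in the third line, we find
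\begin{align*}
\Gamma[*,D]_{10,00}&=[X,I_k\otimes D]+O(\mu),\\
\Gamma[B,*]_{00,01}&=[B\otimes I_k,Z]+O(\mu),\\
\Gamma[*,I_k]_{00,01}&=-X'+O(\mu),\\
\eta\,\Gamma[*,*]_{10,01}&=XZ-Z'X'-\eta^3I+O(\vartheta\mu+\vartheta\eta^2).
\end{align*}
By Step~2, the last two lines give $XZ=\eta^3(I+O(c))+\mathrm{Rk}(4s)$. Apply Lemma~\ref{l:commute} to the first line, and to the second line with the tensor factors exchanged. We obtain matrices $B,D=O(\vartheta)$ with
\[
X=B\otimes I_k+O(\mu)+\mathrm{Rk}(2s),\qquad Z=I_k\otimes D+O(\mu)+\mathrm{Rk}(2s).
\]
Replacing first $X$ and then $Z$ in the product $XZ$ yields
\begin{equation}\label{e:kron}
B\otimes D=\eta^3(I+O(c))+\mathrm{Rk}(8s).
\end{equation}

\emph{Step 4: the contradiction.} By~\eqref{e:inertia}, the quadratic form of $X$ is nonpositive on a subspace of dimension at least $N/2$, and nonnegative on another one. Intersect both with the space $U'\cap V$ of Lemma~\ref{l:commute}, and put $m=(N/2-2s)/k$. By the min-max principle, the symmetric part of $B$ has at least $m$ eigenvalues that are at most $O(\mu)$, and at least $m$ that are at least $-O(\mu)$.

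Set the eigenvalues between these two thresholds to zero. This changes $B$ by $O(\mu)$ and preserves~\eqref{e:kron}. The symmetric part now has at most $k-m$ eigenvalues of each sign, so its form vanishes on a subspace of dimension at least $m$. On that subspace the bilinear form of $B$ is skew-symmetric. Hence it vanishes identically on a subspace $\mathcal I$ of dimension at least $m/2$.

The compression of $B\otimes D$ to $\mathcal I\otimes\R^k$ is zero, and this space has dimension at least $N/4-s$. For small $c$, the compression of $I+O(c)$ is invertible. So~\eqref{e:kron} forces $8s\ge N/4-s$, which contradicts $s<N/36$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

For tensor networks with a uniform bond dimension $r\ge2$ and large enough modes, a robust retraction exists exactly when the graph is a tree. On a tree, the fragility of interpolation observed in~\cite{SCK} can be removed by a change of construction. This does not make DLRA itself quasi-optimal, since its error is governed by the normal component of the vector field. It does show that a quasi-optimal trajectory always exists. On a real network with a cycle such a trajectory may not exist, whatever the equations of motion and their regularization. Our lower bounds are worst-case statements, and they do not say how often this happens in applications.

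Several questions remain open. Over $\C$, our examples depend on two real parameters, and we do not know whether Problem~\ref{p:track} has a solution for networks with loops. We do not know the worst possible exponent for a given graph and bond dimension. For real rings, Section~\ref{s:slack} shows that following curves quasi-optimally requires an increase of the bond dimension between $r/300$ and $r$. It would be interesting to know whether the doubling used by many rank-adaptive integrators is asymptotically necessary.

\end{document}
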